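# Necessary and Sufficient Overparameterization: An Instance-Optimal Law of Robustness for Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Large networks can approximate a target while keeping a small Lipschitz constant. Whether they have to be large depends on the task. The law of robustness answers this question for noisy labels, but it does not apply to a structured, noiseless target. We give an answer for every target on every finite data geometry, placed in $\mathbb R^D$ by a Gaussian random map. Up to logarithmic factors and an additive term of the order of the number of points, a $\Lambda$-Lipschitz fit needs $DT/\Lambda^2$ free parameters, where $T$ is an explicit geometric quantity. The lower bound holds for all models, and convolutional residual networks (ConvResNets) attain it. We also find the optimal network size for twice differentiable targets on a manifold of given reach and volume, for every $\Lambda>1$ and all sufficiently small errors. It is the sum of an accuracy cost that is free of $D$ and a smoothness cost that is linear in $D$. On random manifolds, undersized networks have large adversarial risk for every nonconstant smooth target.

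## 1 Introduction

Making a network robust to input perturbations usually takes many more parameters than making it accurate (Madry et al., 2018). A standard measure of robustness is the Lipschitz constant. This leads to a basic question: given the data and the target, how large must a network be in order to be both accurate and smooth?

Liu et al. (2022) posed this as a problem of function approximation. They proved that large ConvResNets approximate a Sobolev function together with its first derivatives, on a cube or on a low-dimensional manifold. Their experiments show that, at comparable clean accuracy, larger networks are more robust. However, their theorems are upper bounds, so they do not show that the extra size is needed. Their manifold theorem also controls only derivatives along the manifold, whereas a perturbation may leave it.

The main lower bound is the law of robustness of Bubeck and Sellke (2021). Fitting $n$ noisy labels on isoperimetric inputs in $\mathbb R^D$ with Lipschitz constant $\Lambda$ takes about $nD/\Lambda^2$ parameters. The proof charges for the noise in each label. In function approximation there is no noise, and $n$ cannot be the right quantity, because sampling a manifold more densely does not make a smooth target harder.

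In this paper we identify the quantity that replaces $n$, and we prove matching bounds.

**Theorem 1 (informal).** *The following hold up to logarithmic factors.*

- *(Every task) Let $n$ inputs in $\mathbb R^D$ be jointly Gaussian, with independent coordinates and arbitrary correlations between inputs. Let the target be arbitrary. Up to an additive term $n$, the number of free parameters that is necessary and sufficient for a $\Lambda$-Lipschitz fit is*
$$DT/\Lambda^2,$$
*where $T$ is the effective sample size of Definition 2. It does not depend on $D$.*

- *(Manifold) Consider $1$-Lipschitz targets with bounded second derivatives, on $d$-dimensional manifolds of reach $1$ and volume $V$. For $\Lambda>1$ and small $\varepsilon$, the optimal size of a $\Lambda$-Lipschitz network with error $\varepsilon$ is, apart from $D$ weights that read the input,*
$$V\varepsilon^{-d/2}+\frac{VD}{\Lambda^2\min\{1,\Lambda-1\}^{d/2}}.$$

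The first part holds task by task, not only in the worst case. The quantity $T$ is defined through two kinds of features: the projection of a point onto a subspace, and its distance to that subspace. Our main step shows that these features are essentially optimal. If any small model fits a task smoothly, then a few low-dimensional or lightly weighted subspaces account for the variation of the target.

The second part shows that overparameterization is necessary for smooth approximation on manifolds. At fixed accuracy, a bounded Lipschitz constant raises the cost per unit volume from a constant to order $D$.

**Related work.** The law of robustness was conjectured for two-layer networks by Bubeck, Li and Nagaraj (2021). Following Bubeck and Sellke (2021), it was extended beyond isoperimetry by Wu et al. (2023) and to unbounded two-layer weights by Shmalo (2026). Peter (2026a,b) treats log-concave inputs, heterogeneous mixtures and dependent inputs. These bounds rely on label noise and are stated in terms of the sample size. Egosi et al. (2025) and Kim et al. (2025) study robust memorization of worst-case data. To our knowledge, no earlier result characterizes the cost of smoothness for an individual task.

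For approximation of function values on low-dimensional sets, see Chen et al. (2019), Schmidt-Hieber (2019) and Nagler and Langer (2026). Shi et al. (2026) obtain rates on the cube with bounded Lipschitz constants. Closest to our manifold results, Li et al. (2022) show that robust classification on a $d$-dimensional manifold can require size exponential in $d$. We determine the dependence on the ambient dimension and the Lipschitz constant.

Our proofs borrow several ideas. The lower bound combines a subspace version of the pinning argument (Montanari, 2008; Raghavendra and Tan, 2012) with the rotation used by Maurey and Pisier to prove Gaussian concentration (Pisier, 1986). Saving parameters by discarding input coordinates appears in Bubeck and Sellke (2021). We also use the hubs of Thorup and Zwick (2005), the fast projection of Ailon and Chazelle (2009), and envelopes in the style of McShane (1934).

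**Notations:** We write $\|\cdot\|$ for the Euclidean or operator norm, and $P_E$ for the orthogonal projector onto $E$. The Lipschitz constant of a model is taken over all of $\mathbb R^D$. Constants $c,C>0$ may change from line to line. They are absolute in Section 3, and depend only on $d,\alpha,A$ in Section 4. The notation $\widetilde O$ hides a fixed power of the logarithms of $n,D,\Lambda,V,R,1/\varepsilon$.

## 2 Preliminary

### 2.1 Tasks and Effective Sample Size

**Definition 1 (Task).** A task consists of a set $\mathcal X$ of $n$ points in the unit ball of $\mathbb R^m$, with $2\le m\le n$, and a target $f:\mathcal X\to[-1,1]$. The observed inputs are $Ux$, where $U\in\mathbb R^{D\times m}$ has independent $N(0,1/D)$ entries. A class $\mathcal F$ of functions on $\mathbb R^D$ *$\varepsilon$-fits the task with probability $p$* if
$$\mathbb P\Big(\exists F\in\mathcal F:\ \max_{x\in\mathcal X}|F(Ux)-f(x)|\le\varepsilon\Big)\ge p .$$
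The class may depend on $(\mathcal X,f)$, but not on $U$.

After scaling, every centered Gaussian data set with independent, identically distributed coordinates has this form. When $D\gg\log n$, the map $U$ nearly preserves all distances in $\mathcal X$. A task is then an arbitrary labeled geometry in random position. Orthonormal points give independent inputs, and a net of a manifold gives manifold data.

For a linear subspace $E$, define
$$\Phi_E(x)=\big(P_Ex,\ \|x-P_Ex\|\big),\qquad \rho_E(x,y)=\|\Phi_E(x)-\Phi_E(y)\| .$$
Equivalently, $\rho_E(x,y)$ is the distance from $x$ to the set $\{z:\Phi_E(z)=\Phi_E(y)\}$. Hence $\rho_E(x,y)\le\rho_{E'}(x,y)\le\|x-y\|$ whenever $E\subset E'$.

**Definition 2 (Effective sample size).** We let $T(\Lambda,\varepsilon)$ be the infimum of $\sum_i a_i^2\dim E_i$ over all finite families of subspaces $E_i\subset\mathbb R^m$ and weights $0\le a_i\le\Lambda$ such that
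$$|f(x)-f(y)|\le\varepsilon+\max_i a_i\,\rho_{E_i}(x,y)\qquad\text{for all }x,y\in\mathcal X. \tag{1}$$
If no such family exists, then $T(\Lambda,\varepsilon)=\infty$.

### 2.2 Convolutional Residual Networks

We use the architecture of Liu et al. (2022), with one convolution per block. The input is padded with zero channels to a matrix $Z$ with $D$ rows. Each block maps $Z$ to $Z+\mathrm{ReLU}(\mathcal W*Z+B)$, where
$$(\mathcal W*Z)_{i,j}=\sum_{k\le K}\sum_l\mathcal W_{j,k,l}Z_{i+k-1,l}$$
and rows beyond $D$ are zero. The output is an affine function of the last matrix. Any filter size $K\in[2,D]$ is allowed. The *size* of a network is its number of nonzero weights and biases.

Our lower bounds concern the *capacity* $\log|\mathcal F|$ of a finite class. Up to a constant, this is the number of bits needed to select a member. For an infinite class, we take a maximal $\varepsilon$-separated set of its $\Lambda$-Lipschitz members, in the uniform norm on a ball containing the data. This at most doubles the error.

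In particular, a class with $N$ polynomially bounded parameters and a polynomially Lipschitz parameterization has capacity $\widetilde O(N)$, as in Bubeck and Sellke (2021). The same holds for ReLU networks of size $N$ with polynomially bounded weights and polylogarithmic depth. Apart from fixed blocks that read the input, all networks constructed below are of this kind.

## 3 Approximation of an Arbitrary Task

Fix a task and put $\ell=\lceil\log_2n\rceil+1$. We begin with the lower bound, which places no restriction on the model.

**Theorem 2.** *Let $\mathcal F$ be a finite class of $\Lambda$-Lipschitz functions that $\varepsilon$-fits the task with probability $p\ge e^{-D}$. Then*
$$\log|\mathcal F|+\log\frac4p\ \ge\ \frac{c}{\ell^4}\cdot\frac{D\,T(C\ell\Lambda,2\varepsilon)}{\Lambda^2}.$$

ConvResNets attain this bound.

**Theorem 3.** *Let $D\ge C\ell^3$ and $0<\varepsilon\le1\le\Lambda$, and suppose $T=T(\Lambda,\varepsilon)<\infty$. There is a finite class $\mathcal F$ of $C\Lambda$-Lipschitz ConvResNets that $2\varepsilon$-fits the task with probability $1-1/n$ and satisfies*
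$$\log|\mathcal F|=\widetilde O\big(DT/\Lambda^2+n\big).$$
*Each member is determined by $\widetilde O(DT/\Lambda^2+n)$ free parameters and has size $\widetilde O(DT/\Lambda^2+n^2+D)$.*

Combining the two theorems gives the law.

**Corollary 1.** *Let $B(\Lambda,\varepsilon)$ be the least capacity of a class of $\Lambda$-Lipschitz functions that $\varepsilon$-fits the task with probability $1/2$. If $D\ge C\ell^3$, $\Lambda\ge C$ and $0<\varepsilon\le1$, then*
$$\frac{c}{\ell^4}\cdot\frac{D\,T(C\ell\Lambda,2\varepsilon)}{\Lambda^2}-3\ \le\ B(\Lambda,\varepsilon)\ \le\ \widetilde O\Big(\frac{D\,T(\Lambda/C,\varepsilon/2)}{\Lambda^2}+n\Big).$$

The bounds thus match up to logarithmic factors in the capacity and in $\Lambda$, a constant factor in $\varepsilon$, and the additive term $n$. That term is the cost of merely storing $n$ labels. No relation between $n$ and $D$ is needed beyond $D\ge C\ell^3$.

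The next proposition evaluates $T$ in three cases (see Appendix D).

**Proposition 1.** *Let $\varepsilon\le1$, and let $y_1,\dots,y_n\in\{\pm1\}$ sum to zero.*

1. *If $\mathcal X=\{e_1,\dots,e_n\}$ is orthonormal and $f(e_i)=y_i$, then $n/6\le T\le2n$ for $\Lambda\ge\sqrt2$.*
2. *If $f$ is a $1$-Lipschitz function of $\Phi_E$, then $T\le\dim E$ for $\Lambda\ge1$, whatever $\mathcal X$ is.*
3. *Let $e=n^{-1/2}\sum_iy_ie_i$ and $0<\beta\le1$. Give the point $(e_i+\beta y_ie)/2$ the label $y_i$. Then $T\le4/\beta^2$ for $\Lambda\ge2/\beta$, while $T\ge n/6$ for $\Lambda\le1/(2\beta)$.*

**From sample size to structure.** Case 1 recovers the rate $nD/\Lambda^2$ of Bubeck and Sellke for uniform fits of Gaussian inputs. Case 2 shows that a structured target can be far cheaper on the same inputs.

**Non-robust features.** Case 3 contains a weak but perfectly predictive feature, in the spirit of Tsipras et al. (2019) and Nakkiran (2019). Once the Lipschitz budget rules this feature out, the effective sample size jumps to order $n$. The trade-off between size and smoothness therefore need not be a power law. This is why Definition 2 caps the weights at $\Lambda$.

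## 4 Approximation on Manifold

We now bound the total network size on deterministic manifolds. Let $\mathcal M\subset\mathbb R^D$ be a compact $d$-dimensional submanifold without boundary, with tangent spaces $T_x$. By Federer (1959, Theorem 4.18), its reach is at least $1$ if and only if
$$\operatorname{dist}(y-x,T_x)\le\|y-x\|^2/2\qquad\text{for all }x,y\in\mathcal M. \tag{2}$$
In that case, projection onto $x+T_x$ maps $\mathcal M\cap B_{1/4}(x)$ diffeomorphically onto a set containing the ball of radius $1/8$ about $x$ (see Niyogi et al., 2008, Section 5). We write $\gamma_x:\{v\in\mathbb R^d:\|v\|\le1/8\}\to\mathcal M$ for the inverse, in orthonormal coordinates. Fix an integer $\alpha\ge2$ and a constant $A\ge1$.

**Assumption 1.** $\mathcal M$ has reach at least $1$ and volume at most $V$, and it lies in $B_R(0)$. The partial derivatives of each $\gamma_x$ of orders $2,\dots,\alpha$ have norm at most $A$.

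**Assumption 2.** The target $f:\mathcal M\to[-R,R]$ is $1$-Lipschitz for the Euclidean distance. The partial derivatives of each $f\circ\gamma_x$ of orders $2,\dots,\alpha$ are bounded by $A$.

A manifold of reach $\tau$ and surface area $S$ corresponds to $V=S/\tau^d$. For $\alpha=2$, the bound on $\gamma_x$ follows from the reach, with an absolute constant $A$. Every such target has a $1$-Lipschitz extension to $\mathbb R^D$, so $\Lambda=1$ is the ideal value.

**Theorem 4.** *Let $\Lambda>1$, $\delta=\min\{1,\Lambda-1\}$ and $0<\varepsilon\le\delta^{2\alpha}$. Under Assumptions 1 and 2, there is a $\Lambda$-Lipschitz ConvResNet $F$ with $\sup_{\mathcal M}|F-f|\le\varepsilon$ and size*
$$\widetilde O\big(D+V\varepsilon^{-d/\alpha}+VD\Lambda^{-2}\delta^{-d/2}\big).$$

**Theorem 5.** *Let $\Lambda$ and $\delta$ be as above, with $R\ge V\ge C$, $D\ge C\log V$ and $0<\varepsilon\le c\delta^{2\alpha}$. Let $\mathcal F$ be a finite class of $\Lambda$-Lipschitz functions. Suppose that it contains a uniform $\varepsilon$-approximation for every pair $(\mathcal M,f)$ satisfying Assumptions 1 and 2. Then*
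$$\log|\mathcal F|\ge c\big(V\varepsilon^{-d/\alpha}+VD\Lambda^{-2}\delta^{-d/(2\alpha-2)}\big).$$

Apart from logarithms and the additive $D$, the bounds match for all $\Lambda>1$ when $\alpha=2$. They also match for every $\alpha$ when $\Lambda$ is bounded away from $1$.

**Larger networks are smoother.** Take $\alpha=2$ and a size $N$ above the accuracy cost. Within the range of the theorems and up to logarithms, the best Lipschitz constant is of order $\sqrt{VD/N}$ until $N$ reaches $VD$. After that, its excess over $1$ is of order $(VD/N)^{2/d}$. Smoothness thus keeps improving at a fixed accuracy, which agrees with the experiments of Liu et al. (2022).

**Connection to adversarial robustness.** A Lipschitz constant might be large only far from the data. We next show that undersized networks are also sensitive on average over the data.

Let $\varphi_0(t)=\exp(-1/(4-t^2))$ on $(-2,2)$ and zero elsewhere, and put $\varphi(t)=\varphi_0(t)/(\sum_{k\in\mathbb Z}\varphi_0(t-k)^2)^{1/2}$. For an integer $q\ge10$ and $n=q^d$, define
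$$\Gamma(t)=\Big(\prod_{i=1}^d\varphi(t_i-k_i)\Big)_{k\in(\mathbb Z/q\mathbb Z)^d},\qquad t\in(\mathbb R/q\mathbb Z)^d .$$
Let $U\in\mathbb R^{D\times n}$ be Gaussian as before. Then $t\mapsto U\Gamma(t)$ is a smooth surface built from $n$ random control points. We write $\mathbb E_t$ for the uniform average over $t$.

**Theorem 6.** *Fix $r>0$ and a finite class $\mathcal F$ of continuous functions. With probability at least $1-e^{-n}$, the following holds for all $F\in\mathcal F$ and all smooth $f$ on the torus with $\|\nabla f\|\le1$ and $|\Delta f|\le1$:*
$$\Big(\mathbb E_t\sup_{\|\xi\|\le r}|F(U\Gamma(t)+\xi)-f(t)|^2\Big)^{1/2}\ge c\,\mathbb E_t\|\nabla f\|^2\cdot\min\Big\{1,\ r\sqrt{\frac{nD}{\log|\mathcal F|+n}}\Big\}.$$

For example, at capacity $O(n)$, perturbations of length $D^{-1/2}$ cause a constant error for every such target with $\mathbb E_t\|\nabla f\|^2\ge c$. This holds however the model is trained.

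## 5 Proof Sketch

We outline the main arguments here. Full proofs are in the appendix.

### 5.1 Proof Sketch of Theorems 2 and 3

**Step 1: Condition on the model.** A member of a small class must fit for a sizable set of matrices $U$. Conditioning on this set reveals about $b=\log|\mathcal F|$ nats about $U$.

**Step 2: Locate the information.** We greedily build nested subspaces $E_j$ of dimension $O(2^j)$. Once $U$ is known on $E_j$, any two further directions carry at most $b2^{-j}$ of this information.

**Step 3: Rotate around the subspaces.** Rotate a point around $E_j$. The velocity of its image under $U$ is almost independent of its position, so the gradient of the model cannot align with it. The average output changes at rate $O(\Lambda\sqrt{b2^{-j}/D})$. Chaining such rotations gives (1).

**Step 4: Network implementation.** Conversely, for a subspace of weight $a$, we store its image in only $a^2D/\Lambda^2$ coordinates. This yields a linear or radial test for each pair of points. The $n^2$ thresholds of these tests can be predicted from $\widetilde O(n)$ stored numbers. A maximum of minima combines the tests.

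### 5.2 Proof Sketch of Theorems 4 and 5

**Step 1: Store the geometry coarsely.** We store tangent spaces at spacing about $\sqrt\delta$. Each gives $d+1$ features that nearly preserve the distance from any nearby point to all of $\mathcal M$. Only this step has a cost proportional to $D$.

**Step 2: Store the target finely.** We place Taylor polynomials in these features at spacing $\varepsilon^{1/\alpha}$. Each is extended to an approximate upper bound for $f$ on all of $\mathcal M$. Their minimum approximates $f$, and taking a minimum does not increase the Lipschitz constant.

**Step 3: Lower bound.** We tilt many small patches in independent directions. A nearly optimal Lipschitz fit determines every tilt, at a cost of order $D$ each. Larger values of $\Lambda$ are handled by Theorem 6.

## 6 Conclusion

We characterized the capacity needed for a smooth fit of any task in Gaussian random position, and the optimal size of smooth networks on manifolds. In both settings, the extra parameters record where the data lie in the ambient space.

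Several questions remain open. We do not know whether the logarithmic losses in Corollary 1 can be removed, or how far it extends beyond Gaussian maps. For $\alpha>2$, Theorems 4 and 5 leave a gap in the exponent of $\Lambda-1$. Finally, our upper bounds prove that smooth networks exist, but not that training finds them.

# Appendix

## A Network Building Blocks

A *circuit* is an acyclic network in which each unit applies ReLU to an affine function of the inputs and of earlier units. Its output is affine. Signed intermediate values are carried as $t=t_+-(-t)_+$.

**Lemma 1.** *A circuit of size $N$ and depth $L$ is realized by a ConvResNet of size $O(N+D)$ with $L+O(D/K)$ blocks.*

*Proof.* The first block writes the positive and negative parts of the input into two unused channels. Each subsequent block shifts the latest such pair by $1,\dots,K-1$ rows into unused channels, at a cost of one weight per channel. After $O(D/K)$ blocks, the first row holds both parts of every input coordinate. Each layer of the circuit is then a block of filter size one that writes into unused channels, with biases only in the first row. The skip connections retain all earlier values, and the output layer reads the first row. ∎

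**Lemma 2.** *Let $0<\eta<1/2$.*

1. *The maximum or minimum of $k$ numbers has a circuit of size $O(k)$ and depth $O(\log k)$.*
2. *There is a $1$-Lipschitz circuit on $\mathbb R^k$ whose value lies between $(1-\eta)\|z\|$ and $\|z\|$. It has size $O(k\log(k/\eta))$ and depth $O(\log^2(k/\eta))$.*
3. *Every polynomial on $\mathbb R^d$ of degree below $\alpha$ with bounded coefficients is approximated to error $\eta$ in $W^{1,\infty}([-1,1]^d)$ by a circuit of size $O(\log(1/\eta))$.*

*Proof.* For part 1, use a binary tree of the identity $\max\{a,b\}=a+(b-a)_+$.

Part 2 follows Ben-Tal and Nemirovski (2001). In the plane, first take absolute values of both coordinates. For $i=1,\dots,s$, rotate clockwise by $\pi2^{-i-1}$ and take the absolute value of the second coordinate. These maps are $1$-Lipschitz and preserve the norm. The final first coordinate is at least $\cos(\pi2^{-s-1})$ times the norm. Apply this construction to disjoint pairs of coordinates along a binary tree, with $s=O(\log(k/\eta))$.

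For part 3, multiplication on a bounded square has a circuit of size $O(\log(1/\eta))$ with $W^{1,\infty}$ error $\eta$ (Gühring et al., 2020, Proposition C.2). Compose and add a bounded number of these circuits. ∎

## B Proof of Theorem 2

Let $\gamma$ be the law of $U$. For another law $\nu$ and a subspace $E$, let $I_\nu(E)$ be the relative entropy of the law of $U|_E$ under $\nu$ with respect to its law under $\gamma$. It is monotone in $E$. It is superadditive over orthogonal subspaces, since the corresponding restrictions are independent under $\gamma$.

We have $\mathbb E_\gamma\exp(D\|UP_E\|_F^2/4)=2^{D\dim E/2}$. The variational inequality for relative entropy therefore gives
$$\mathbb E_\nu\|UP_E\|_F^2\le4I_\nu(E)/D+2\dim E. \tag{3}$$

**Step 1: Condition on the model.** Put $b=\log|\mathcal F|+\log(4/p)$. Partition the event that some member fits into events $\mathcal A_F$, such that $F$ fits on $\mathcal A_F$. Discard those of probability below $p/(2|\mathcal F|)$. The remaining events have total probability at least $p/2$.

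Let $\nu_F=\gamma(\cdot\mid\mathcal A_F)$, and let $\pi$ select a remaining $F$ with probability proportional to $\gamma(\mathcal A_F)$. With $\bar\nu=\mathbb E_\pi\nu_F$, we have
$$I_{\nu_F}(\mathbb R^m)\le b,\qquad I_{\bar\nu}(\mathbb R^m)\le\log(2/p)\le2D. \tag{4}$$

In Steps 2–4 we fix a remaining $F$ and write $\nu=\nu_F$ and $I=I_\nu$. Define $g(z)=\mathbb E_\nu F(Uz)$ for all $z\in\mathbb R^m$. Then $|g-f|\le\varepsilon$ on $\mathcal X$.

**Step 2: Locate the information.** Let $J=\lceil\log_2m\rceil$. We construct $\{0\}=E_0\subset\dots\subset E_J=\mathbb R^m$, none of codimension one, such that $\dim E_j\le2^{j+1}$ and
$$I(E')\le I(E_j)+b2^{-j}\quad\text{whenever }E'\supset E_j\text{ and }\dim E'\le\dim E_j+2. \tag{5}$$

For $j=0$, property (5) follows from (4). At stage $j\ge1$, start from $E_{j-1}$ and move to a violating subspace $E'$ as long as one exists. Every move made in stages $1,\dots,j$ increases $I$ by more than $b2^{-j}$. There are thus fewer than $2^j$ such moves, and the dimension is at most $2^{j+1}-2$.

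After all stages, replace $E_j$ by $\mathbb R^m$ if $j=J$ or $\dim E_j=m-1$. This preserves the nesting, the dimension bound $2^{j+1}$, and (5).

**Step 3: Rotate around a subspace.** We claim that
$$\Phi_{E_j}(z)=\Phi_{E_j}(z')\quad\Longrightarrow\quad|g(z)-g(z')|\le3\Lambda\sqrt{b2^{-j}/D}\,\|z-z'\|. \tag{6}$$
By mollifying $F$ while keeping $\nu$ fixed, we may assume that $F$ is $C^1$.

If $z\ne z'$, then $E_j^\perp$ has dimension at least two. The points are therefore joined by an arc $z(t)=P_{E_j}z+rw(t)$ of length at most $\frac\pi2\|z-z'\|$. Here $w(t)$ moves at unit speed along a great circle of the unit sphere of $E_j^\perp$.

Fix $t$. Put $E'=E_j+\mathbb Rw(t)$ and $E''=E'+\mathbb Rw'(t)$, and note that $w'(t)\perp E'$. Under $\gamma$, the vector $Uw'(t)$ has law $N(0,\mathrm{Id}/D)$ and is independent of $U|_{E'}$. Any law with mean $\mu$ has relative entropy at least $D\|\mu\|^2/2$ with respect to $N(0,\mathrm{Id}/D)$. For $\mu=\mathbb E_\nu[Uw'(t)\mid U|_{E'}]$, the chain rule and (5) give
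$$\tfrac D2\,\mathbb E_\nu\|\mu\|^2\le I(E'')-I(E')\le b2^{-j}.$$
Since $z(t)\in E'$, the gradient $\nabla F(Uz(t))$ is a function of $U|_{E'}$. Hence
$$\Big|\frac{d}{dt}g(z(t))\Big|=r\,\big|\mathbb E_\nu\langle\nabla F(Uz(t)),\mu\rangle\big|\le r\Lambda\sqrt{2b2^{-j}/D}.$$
Integrating along the arc proves (6).

**Step 4: Chain the rotations.** Let $k$ be the first index such that $b2^{-k}\le D$ or $k=J$. Then $\dim E_k\le4b/D$. Indeed, either $k=0$, or $b2^{-(k-1)}>D$.

If a unit vector $w$ is orthogonal to $E_k$, then $k<J$. Superadditivity and (5) give $I(\mathbb Rw)\le D$, so (3) yields
$$\mathbb E_\nu\|Uw\|^2\le6. \tag{7}$$
Put $H_F=\mathbb E_\nu[P_{E_k}U^\top UP_{E_k}]$. By (3), and by (7) applied to the component of $v$ orthogonal to $E_k$,
$$\operatorname{tr}H_F\le12b/D,\qquad v^\top H_Fv\le2\,\mathbb E_\nu\|Uv\|^2+12\|v\|^2. \tag{8}$$

Fix $x,y\in\mathcal X$. For $k\le j\le J$, choose $z_j$ with $\Phi_{E_j}(z_j)=\Phi_{E_j}(y)$ and $\|z_j-x\|=\rho_{E_j}(x,y)$. Then $z_J=y$. Since $\Phi_{E_{j+1}}$ determines $\Phi_{E_j}$, the points $z_j$ and $z_{j+1}$ satisfy the hypothesis of (6). Their distance is at most $2\rho_{E_{j+1}}(x,y)$.

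For the first segment, write $z_k-x=P_{E_k}(y-x)+w$, where $w\perp E_k$ and $\|w\|\le\rho_{E_k}(x,y)$. On this segment we use $|g(z_k)-g(x)|\le\Lambda\mathbb E_\nu\|U(z_k-x)\|$ together with (7). Altogether,
$$|f(x)-f(y)|\le2\varepsilon+\Lambda\|H_F^{1/2}(x-y)\|+3\Lambda\rho_{E_k}(x,y)+6\Lambda\sum_{j=k}^{J-1}\sqrt{\frac{b2^{-j}}D}\,\rho_{E_{j+1}}(x,y). \tag{9}$$

**Step 5: Cap the weights.** An individual matrix $H_F$ may have large eigenvalues, so we average. Let $H=\mathbb E_\pi H_F$. By (3), (4) and (8), we have $\|H\|\le32$ and $\operatorname{tr}H\le12b/D$.

For each pair $x,y$, Markov's inequality shows that
$$\|H_F^{1/2}(x-y)\|^2\le2\|H^{1/2}(x-y)\|^2 \tag{10}$$
with $\pi$-probability at least $1/2$. Draw $2\ell$ members independently from $\pi$. Since $n^22^{-2\ell}<1$, some outcome has the property that every pair satisfies (10) for at least one drawn member. Fix such an outcome.

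Let $\lambda_1\ge\lambda_2\ge\dots$ be the eigenvalues of $H$, so that $\lambda_i\le\min\{32,12b/(iD)\}$. Let $W_j$ be the span of the first $\min\{m,2^{j+1}\}$ eigenvectors. Grouping the eigenvalues dyadically gives
$$\|H^{1/2}(x-y)\|\le\sum_{j:\,2^j\le m}\sqrt{\lambda_{2^j}}\,\rho_{W_j}(x,y).$$

Substitute this and (10) into (9). For every pair, $|f(x)-f(y)|-2\varepsilon$ is at most a sum of $O(\ell)$ terms $C\Lambda\theta\rho_E(x,y)$, each with $\theta\le1$ and $\theta^2\dim E\le Cb/D$. All these terms come from a single list of $O(\ell^2)$ pairs $(\theta,E)$.

Bounding each sum by $O(\ell)$ times its largest term gives (1), with error $2\varepsilon$ and weights $C\ell\Lambda\theta$. Therefore $T(C\ell\Lambda,2\varepsilon)\le C\ell^4\Lambda^2b/D$. ∎

## C Proof of Theorem 3

We use the following form of the distance oracle of Thorup and Zwick (2005), with their parameter $k=\ell$.

**Lemma 3.** *There are sets $\mathrm{Hub}(x)\subset\mathcal X$ of total size $O(n\ell)$ such that any $x,y\in\mathcal X$ have a common hub $o$ with $\|x-o\|+\|y-o\|\le2\ell\|x-y\|$.*

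**Step 1: Group the subspaces.** Take a family satisfying (1) with cost at most $T+\Lambda^2/D$. Let $D_0=C_0\ell^3$ for a large integer $C_0$. Put $D_j=\min\{D,2^jD_0\}$ and $\theta_j=\sqrt{D_j/D}$, stopping when $D_j=D$.

Assign each member $(a,E)$ of the family to the first $j$ with $a\le\Lambda\theta_j$. Let $E_j$ now denote the sum of the subspaces assigned to $j$. For $j\ge1$ we have $\theta_j^2\le2a^2/\Lambda^2$, so
$$\sum_{j\ge1}D_j\dim E_j\le2DT/\Lambda^2+2. \tag{11}$$

Call a pair $x,y$ *active* if $|f(x)-f(y)|>2\varepsilon$, and put $s=|f(x)-f(y)|/(2\Lambda)$. If $s\le\theta_0\|x-y\|$, give the pair level $0$. Otherwise (1) provides a level $j\ge1$ at which $\rho=\rho_{E_j}(x,y)$ satisfies
$$s\le\theta_j\rho,\qquad\text{and consequently}\qquad\|x-y\|\le\rho\sqrt{D_j/D_0}. \tag{12}$$
Fix a level $j$ and a common hub $o$ for every active pair.

**Step 2: Store the parameters.** Let $R_j$ keep the first $D_j$ coordinates. Write $G_j=R_jU/\theta_j$, $P_j=P_{E_j}$ and $Q_j=\mathrm{Id}-P_j$. The entries of $G_j$ are $N(0,1/D_j)$. On a fixed subspace of dimension at most five, and for $\eta\le1$, the bound
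$$|\langle G_jv,G_jw\rangle-\langle v,w\rangle|\le\eta\|v\|\|w\|\quad\text{for all }v,w \tag{13}$$
fails with probability at most $Ce^{-cD_j\eta^2}$.

Take $\eta=C\sqrt{\ell/D_j}$. With probability at least $1-1/n$, we have $\|U\|_F\le2n$, and (13) holds on $\operatorname{span}(x,y,o,P_jx,P_jy)$ for every active pair at its level. We work on this event. By (12), pairs of positive level satisfy
$$\ell\eta\|x-y\|\le C\rho/\sqrt{C_0}. \tag{14}$$

We store $R_0Ux$ for all $x$. For each $j\ge1$ we also store:

- the matrix $G_j$ on an orthonormal basis of $E_j$;
- the numbers $\|G_jQ_jx\|$, for all $x$;
- the numbers $\langle G_jP_jx,G_jo\rangle$, for all $x$ and all $o\in\mathrm{Hub}(x)$.

By (11) and Lemma 3, this is a list of $\widetilde O(DT/\Lambda^2+n)$ numbers.

**Step 3: Separate each active pair.** From the list we construct a $2$-Lipschitz function $\phi$, together with predictions of $\phi(Ux)$ and $\phi(Uy)$. Let $t$ be the midpoint of the two predictions. We show that each true value lies on the same side of $t$ as its prediction, at distance at least $s/25$ from $t$.

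At level $0$, take $\phi(z)=\|R_0z-R_0Uy\|$. Both values are known exactly, and by (13) they differ by at least $s/2$.

At level $j\ge1$, drop the index on $G,P,Q$ and put $v=P(x-y)$. There are two cases.

*Case $\|v\|\ge\rho/10$.* Take $\phi(z)=\langle Gv,R_jz\rangle/\|v\|$. For $w\in\{x,y\}$, predict $\phi(Uw)$ by
$$\theta_j\big(\langle GPx,Go\rangle-\langle GPy,Go\rangle+\langle v,w-o\rangle\big)/\|v\|.$$
By (13) and (14), the error is at most $\theta_j\eta\|w-o\|\le\theta_j\rho/100$ when $C_0$ is large. The two predictions differ by $\theta_j\|v\|\ge\theta_j\rho/10$. The margin is therefore at least $\theta_j\rho/25\ge s/25$.

*Case $\|v\|<\rho/10$.* Now $\big|\|Qx\|-\|Qy\|\big|\ge0.99\rho$. Take $\phi(z)=\|R_jz-\theta_jGPx\|$, and predict $\phi(Uw)$ by $\theta_j\|GQw\|$. The error is zero at $x$ and at most $\theta_j\|Gv\|\le\theta_j\rho/5$ at $y$.

On the subspace where (13) holds, the gradient of $w\mapsto\|Gw\|-\|w\|$ has norm $O(\eta)$. By (14), the predictions thus differ by at least $0.9\,\theta_j\rho$. The margin is at least $\theta_j\rho/4\ge s/4$.

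**Step 4: Network implementation.** All stored numbers are polynomially bounded. Moreover, $s\ge\varepsilon/\Lambda$, and the denominator $\|v\|$ in the first case is at least $s/10$. We may therefore round the list to multiples of $(\varepsilon/(\Lambda nD))^{C}$, and compute norms by Lemma 2 to the same accuracy. The tests remain $3$-Lipschitz, with margin at least $s/50$.

For an active ordered pair, let $h_{xy}$ be
$$\tfrac12\big(f(x)+f(y)\big)\pm50\Lambda(\phi-t),$$
clipped to the interval between $f(x)$ and $f(y)$. The predictions determine the sign for which $h_{xy}(Ux)=f(x)$ and $h_{xy}(Uy)=f(y)$. For all other pairs, let $h_{xy}\equiv f(x)$. Define
$$F=\max_x\min_yh_{xy}.$$

This function is $150\Lambda$-Lipschitz. Fix $w\in\mathcal X$. At $Uw$, the term $x=w$ equals $f(w)$, and every other term is at most $h_{xw}(Uw)\le f(w)+2\varepsilon$. So $F$ fits with error $2\varepsilon$.

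Let $\mathcal F$ consist of the functions obtained from the rounded lists that occur on our event. Each stored number takes logarithmically many bits, which proves the capacity bound.

For the size, let $W_j$ be the range of the rounded matrix $G_j|_{E_j}$. All tests at level $j\ge1$ depend on $z$ only through $\Phi_{W_j}(R_jz)$. In an orthonormal basis of $W_j$, this vector has at most $n+1$ entries and costs $\widetilde O(D_j(\dim E_j+1))$ weights. From it, the quantities $\langle GPx,R_jz\rangle$ and $\|R_jz-\theta_jGPx\|$ for all $x$ cost $\widetilde O(n^2)$. Level $0$ costs $\widetilde O(n)$, and each $h_{xy}$ then costs $O(1)$. The bound follows from (11) and Lemma 1. ∎

## D Proof of Proposition 1

For unit vectors $x,y$, write $P=P_E$ and $Q=\mathrm{Id}-P$. Then
$$(\|Qx\|-\|Qy\|)^2\le\big|\|Qx\|^2-\|Qy\|^2\big|\le\|Px\|^2+\|Py\|^2 .$$
Hence $\rho_E(x,y)^2\le3(\|Px\|^2+\|Py\|^2)$.

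In case 1, match the points into $n/2$ pairs with opposite labels. By (1), each pair satisfies $1\le\sum_ia_i^2\rho_{E_i}^2$. Summing over the pairs gives $n/2\le3\sum_ia_i^2\dim E_i$. For the upper bound, use $E=\mathbb R^n$ with weight $\sqrt2$.

In case 2, use $E$ with weight $1$.

In case 3, points with opposite labels differ by at least $\beta$ along $e$. So the line $\mathbb Re$ with weight $2/\beta$ satisfies (1). If $\Lambda\le1/(2\beta)$, then moving each point to $e_k/2$ changes every $a_i\rho_{E_i}$ by at most $1/2$. Thus (1) forces $\max_ia_i\rho_{E_i}(e_k,e_{k'})\ge1$ for opposite labels, and the argument of case 1 applies. ∎

## E Proof of Theorem 4

Set $\zeta=c_1\delta$, $h=\sqrt\zeta$ and $r=c_2\varepsilon^{1/\alpha}$. We choose $c_1$ small first and $c_2$ afterwards. Since $\varepsilon\le\delta^{2\alpha}$, the ratio $r/\zeta^2$ is then as small as we wish.

For $t\le1/8$, the charts $\gamma_x$ show that $\mathcal M\cap B_t(x)$ has volume at least $ct^d$. So $\mathcal M$ has $t$-nets of size at most $CVt^{-d}$. Take an $h$-net $X_h$, an $r$-net $X_r$ and an $\varepsilon/(8\Lambda)$-net $Y$. For $x\in X_r$, fix $\bar x\in X_h$ within distance $h$. The bound on the second derivatives of $\gamma_{\bar x}$ gives
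$$\operatorname{dist}(w,T_{\bar x})\le Ch\|w\|\qquad\text{for }w\in T_x. \tag{15}$$

**Step 1: Reduce the dimension.** For $x\in X_r$ and $y\in Y$, let $W_{x,y}$ be the span of $T_{\bar x}$, $x-\bar x$, $y-x$ and the derivatives of $\gamma_x$ at $0$ of orders $1,\dots,\alpha-1$. Its dimension is bounded. We need a linear map $S$ into some $\mathbb R^k$ that preserves norms within a factor $1\pm\zeta$ on every $W_{x,y}$.

If $\Lambda\le4$, take $S=\mathrm{Id}$. If $\Lambda>4$, then $\zeta$ is a constant, and we follow Ailon and Chazelle (2009). Pad $D$ to a power of two, apply random signs, and apply the normalized Hadamard transform. Then keep each coordinate independently with probability
$$\sigma=\min\{1,\ 4/\Lambda^2+C\lambda^2/D\},\qquad\lambda=\log(2D|X_r||Y|),$$
and multiply by $\sigma^{-1/2}$.

It suffices to preserve, to a small constant accuracy, the norms of an orthonormal basis of each $W_{x,y}$ and of its normalized pairwise sums and differences. By Hoeffding's inequality, with probability $0.99$ all these unit vectors have squared coordinates at most $C\lambda/D$ after the transform. By Chernoff's inequality, sampling then preserves all their norms with probability $0.99$. At most $4\sigma D$ coordinates are kept with probability $3/4$. So a suitable $S$ exists, with $\|S\|\le\Lambda/2$.

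In both cases $k=\widetilde O(D/\Lambda^2+1)$, and $S$ has a circuit of size $O(D\log D)$. Moreover,
$$\operatorname{dist}(Sw,ST_{\bar x})\le2\operatorname{dist}(w,T_{\bar x})\qquad\text{for }w\in W_{x,y}. \tag{16}$$

**Step 2: Construct the features.** Define
$$\Psi(z)=(u(z),s(z))=\Phi_{ST_{\bar x}}\big(S(z-\bar x)\big)\in\mathbb R^d\times\mathbb R,$$
using orthonormal coordinates on $ST_{\bar x}$. This map depends only on $\bar x$ and is $\|S\|$-Lipschitz. For $y\in Y$ and $t=\|y-x\|$, we claim that
$$(1-C\zeta)t\le\|\Psi(y)-\Psi(x)\|\le(1+\zeta)t. \tag{17}$$

The upper bound is immediate. For the lower bound, put $b=\operatorname{dist}(S(y-x),ST_{\bar x})$. By (2), (15) and (16), we have $b\le Ct(t+h)$ and $s(x)\le h^2$. Hence $s(y)-s(x)\ge b-2h^2$, and
$$\|S(y-x)\|^2-\|\Psi(y)-\Psi(x)\|^2=b^2-(s(y)-s(x))^2\le\min\{b^2,4h^2b\}\le Ch^2t^2 .$$
In the last step, use $b^2$ if $t\le h$ and $4h^2b$ otherwise. This proves (17).

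**Step 3: Taylor approximation.** Let $q_x$ be the Taylor polynomial of degree $\alpha-1$ at $0$ of $v\mapsto u(\gamma_x(v))-u(x)$. Its coefficients are bounded, by Step 1. By (15) and (16), the singular values of its linear part are at least $1-C\zeta$. So $q_x$ is invertible near $0$.

Let $p_x$ be the Taylor polynomial of degree $\alpha-1$ at $0$ of $f\circ\gamma_x\circ q_x^{-1}$. Its nonconstant coefficients are bounded. Since $f$ is $1$-Lipschitz, $\|\nabla p_x(0)\|\le1+C\zeta$. Thus $p_x$ is $(1+C\zeta)$-Lipschitz on $[-\zeta,\zeta]^d$.

If $y\in Y$ and $t\le1/8$, then $y=\gamma_x(v)$ with $\|v\|\le t$. The Taylor remainder of $\gamma_x$ at $v$ lies in $W_{x,y}$, so $u(y)-u(x)=q_x(v)+O(t^\alpha)$. Also $f(\gamma_x(v))=p_x(q_x(v))+O(t^\alpha)$, since the two sides agree to order $\alpha-1$ at $0$. Therefore
$$|f(y)-p_x(u(y)-u(x))|\le Ct^\alpha. \tag{18}$$

**Step 4: Take an envelope.** By (17), there is $L=1+C\zeta\le2$ with $L\|\Psi(y)-\Psi(x)\|\ge(1+\zeta)t$. Let $\operatorname{clip}$ denote projection onto $[-\zeta,\zeta]^d$. Define
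$$\begin{aligned}
K_x(z)&=f(x)+L\|\Psi(z)-\Psi(x)\|-5r,\\
H_x(z)&=p_x\big(\operatorname{clip}(u(z)-u(x))\big)+\zeta\big(\|\Psi(z)-\Psi(x)\|-2r\big)_+,\\
F&=\min_{x\in X_r}\max\{K_x,H_x\}.
\end{aligned}$$
The Lipschitz constant of $F$ is at most $(1+C\zeta)\|S\|$, which is at most $\Lambda$ for small $c_1$.

For $x\in X_r$ and $y\in Y$ at distance $t$, we have three estimates.

- If $t\ge5r/\zeta$, then $K_x(y)\ge f(y)+\zeta t-5r\ge f(y)$.
- If $t\le5r/\zeta$, then no clipping occurs, and (18) gives $H_x(y)\ge f(y)-Ct^\alpha+\zeta(t/2-2r)_+$. For $t\le8r$, this is at least $f(y)-Cr^\alpha$. For $t>8r$, it is at least $f(y)$, because $Ct^\alpha\le5Crt/\zeta\le\zeta t/4$.
- If $t\le r$, then $K_x(y)\le f(y)$ and $H_x(y)\le f(y)+Cr^\alpha$.

Every $y$ lies within $r$ of some $x\in X_r$. Hence $|F-f|\le Cr^\alpha\le\varepsilon/4$ on $Y$. The Lipschitz bounds then give $|F-f|\le\varepsilon/2$ on $\mathcal M$.

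**Step 5: Network size.** Implement the norms and polynomials by Lemma 2, with $\eta=c\varepsilon\zeta/(\Lambda(R+1))$. This adds at most $\varepsilon/2$ to the error, and the Lipschitz bound keeps the form $(1+C\zeta)\|S\|$.

The map $S$ costs $\widetilde O(D)$ weights. Each of the $O(V\delta^{-d/2})$ feature maps costs $\widetilde O(D/\Lambda^2+1)$. Each of the $O(V\varepsilon^{-d/\alpha})$ pairs $K_x,H_x$ costs $\widetilde O(1)$. Since $\delta^{-d/2}\le\varepsilon^{-d/\alpha}$, Lemma 1 gives the stated size. ∎

## F Proof of Theorem 6

**Step 1: Replace $F$ by a smooth function.** Put $F_s(z)=\max_{B_s(z)}F$ and $G_0=\frac2r\int_0^{r/2}F_s\,ds$. If $\|z-z'\|=a$, then $F_s(z')\le F_{s+a}(z)$, so
$$G_0(z')-G_0(z)\le\frac{2a}r\big(F_{r/2+a}(z)-F(z)\big).$$
Let $G$ be a mollification of $G_0$ at radius $r/4$. It depends only on $F$ and $r$. Writing $\omega(t)=\sup_{\|\xi\|\le r}|F(U\Gamma(t)+\xi)-f(t)|$, we obtain
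$$|G(U\Gamma(t))-f(t)|\le\omega(t),\qquad\|\nabla G(U\Gamma(t))\|\le4\omega(t)/r. \tag{19}$$

**Step 2: The gradient is nearly normal to the surface.** Let $e=\nabla G/\|\nabla G\|$, with $e=0$ where the gradient vanishes. Put
$$\vartheta(t)^2=\sum_{i=1}^d\langle e(U\Gamma(t)),U\partial_i\Gamma(t)\rangle^2 .$$
Since $\|\Gamma\|\equiv1$, each $\partial_i\Gamma(t)$ is orthogonal to $\Gamma(t)$. So the vectors $U\partial_i\Gamma(t)$ are independent of $U\Gamma(t)$. Given $U\Gamma(t)$, each inner product above is a centered Gaussian of variance at most $C/D$. Hence $\mathbb E\exp(cD\vartheta(t)^2)\le2$.

Let $Z_k$ be the integral of $\vartheta^2$ over the $k$-th unit cell of the torus. Jensen's inequality gives $\mathbb E\exp(cDZ_k)\le2$. Each $Z_k$ involves only the columns of $U$ indexed within bounded distance of $k$. The cells therefore split into a bounded number of classes, each consisting of independent variables. Hölder's inequality yields $\mathbb E\exp(c'D\sum_kZ_k)\le2^n$.

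By Markov's inequality and a union bound, with probability at least $1-e^{-n}$ every $F\in\mathcal F$ satisfies
$$\mathbb E_t\vartheta^2\le C\,\frac{\log|\mathcal F|+n}{nD}. \tag{20}$$

**Step 3: Error estimation.** Let $g(t)=G(U\Gamma(t))$, so that $\|\nabla g\|\le4\omega\vartheta/r$ by (19). Integration by parts and the Cauchy–Schwarz inequality give
$$\mathbb E_t\|\nabla f\|^2=\mathbb E_t\langle\nabla g,\nabla f\rangle+\mathbb E_t(g-f)\Delta f\le(\mathbb E_t\omega^2)^{1/2}\Big(\frac4r(\mathbb E_t\vartheta^2)^{1/2}+1\Big).$$
Substituting (20) proves the theorem. ∎

## G Proof of Theorem 5

Fix a smooth closed convex hypersurface in $\mathbb R^{d+1}$ with a flat face parallel to $\mathbb R^d$, and dilate it by $cV^{1/d}$. For $V\ge C$, the result $\mathcal M_0$ has volume at most $V/2$ and reach at least $2$, and it satisfies the other bounds of Assumption 1 with room to spare. For every $h\le1$, its flat face contains $M\ge cVh^{-d}$ disjoint balls of radius $3h$, at distance at least $1$ from the rest of $\mathcal M_0$. We call these balls cells, and use a centered coordinate $u\in\mathbb R^d$ in each.

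Fix a smooth $1$-Lipschitz function $g$ on $\mathbb R^d$ that is supported in $\|u\|\le1/3$ and equals $u_1$ for $\|u\|\le1/10$. To obtain one, clip $u_1$ between $\pm(1/4-\|u\|)_+$ and mollify. Note that $|g|\le1/3$.

**Step 1: The cost of accuracy.** We use the classical packing argument. Take $h=(C\varepsilon)^{1/\alpha}$, and let the target be $\pm ch^\alpha g(u/h)$ in each cell and zero elsewhere. These $2^M$ targets satisfy Assumption 2, and any two differ by more than $2\varepsilon$ somewhere. Hence
$$\log|\mathcal F|\ge cV\varepsilon^{-d/\alpha}. \tag{21}$$

**Step 2: The cost of smoothness for large $\Lambda$.** Since $(\log\varphi_0)''<0$, the ratio $\varphi(t-k-1)/\varphi(t-k)$ has positive derivative on $(k-1,k+2)$. So $\Gamma$ is an injective immersion for $d=1$. The same follows for all $d$, because $\Gamma$ is a tensor product of these nonnegative unit vectors. By periodicity and compact support, $\|\Gamma(t)-\Gamma(t')\|$ is comparable to $\min\{1,\operatorname{dist}(t,t')\}$, uniformly in $q$.

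At each $t$, the vector $\Gamma(t)$ and its derivatives are supported on a common set of at most $4^d$ entries. For $D\ge C\log n$, with probability $0.9$ the matrix $U$ preserves within a factor $2$ the norms of all vectors with at most $2\cdot4^d$ nonzero entries (Baraniuk et al., 2008).

On this event, the image of $U\Gamma$ has volume at most $Cn$. It has reach at least $c$, by Taylor's formula and the rescaled form of (2). Its tangent charts have bounded derivatives, by the inverse function theorem. After dilation by a constant, it therefore satisfies Assumption 1 for some $n\ge cV$, and the target $f(t)=c\sin(2\pi t_1)$ satisfies Assumption 2.

Apply Theorem 6 to the correspondingly rescaled class, with $r^2=(\log|\mathcal F|+n)/(nD)$. Both events hold for some $U$, and this gives $\varepsilon+C\Lambda r\ge c$. For small $\varepsilon$, it follows that $\log|\mathcal F|+n\ge cnD/\Lambda^2$. Together with (21),
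$$\log|\mathcal F|\ge cVD/\Lambda^2 .$$
This proves the theorem whenever $\delta$ is bounded below by a constant.

**Step 3: Tilted manifolds.** Let $c_0$ be a small constant and suppose $\delta\le c_0^2/100$. Put $\theta=10\sqrt\delta$ and $h=(\theta/c_0)^{1/(\alpha-1)}$, so that $\sqrt\delta\le h\le1$. Fix a smooth function $\psi$ supported in $\|u\|<3$ with $\psi(u)=u_1$ for $\|u\|\le2$.

Let $\Omega$ be a set of $e^{cD}$ unit vectors orthogonal to $\mathbb R^{d+1}$, with pairwise inner products at most $1/2$. In each cell, choose some $\omega\in\Omega$ and displace the point $u$ by $\theta h\psi(u/h)\omega$. The displacement has derivatives of orders $1,\dots,\alpha$ bounded by $Cc_0$. So all $|\Omega|^M$ resulting manifolds satisfy Assumption 1.

Put $a=\theta^2+\sqrt{1+\theta^2}-1\le\frac32\theta^2$. With $z_1$ the first ambient coordinate, define
$$f=(1-\theta^2)z_1+\sum_{\text{cells}}ah\,g(u/h).$$
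Its derivatives of orders $2,\dots,\alpha$ are small. To check that it is $1$-Lipschitz, we consider two cases.

First suppose that both points lie in the same planar piece $\|u\|\le2h$. Let $w$ be the difference of their coordinates, and put $\tau=|w_1|/\|w\|$. The values differ by at most $((1-\theta^2)\tau+a)\|w\|$, while the distance is $\sqrt{1+\theta^2\tau^2}\,\|w\|$. These expressions agree at $\tau=1$, and the first has the larger derivative in $\tau$. So the first is at most the second on $[0,1]$.

Otherwise, either the terms involving $g$ vanish at both points, or the points are at least $h$ apart. These terms change by at most $2ah/3\le\theta^2h$, so the Lipschitz bound holds again. Thus $f$ satisfies Assumption 2.

**Step 4: A smooth fit determines the tilts.** Let $x_\omega^\pm$ be the center of a cell plus $\pm\frac h{10}(e_1+\theta\omega)$. The target values at these two points do not depend on $\omega$, and they differ by $\frac h5\sqrt{1+\theta^2}$.

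Suppose that one $F\in\mathcal F$ fits two of our manifolds, and that they use $\omega\ne\omega'$ in some cell. Since $\|\omega+\omega'\|^2\le3$,
$$\frac h5\sqrt{1+\theta^2}-2\varepsilon\le F(x_\omega^+)-F(x_{\omega'}^-)\le(1+\delta)\frac h5\sqrt{1+\tfrac34\theta^2}.$$
The two square roots differ by at least $\theta^2/10=10\delta$. We obtain $10\delta\le2\delta+10\varepsilon/h$, which is false because $\varepsilon\le\delta h/2$.

Hence each member of $\mathcal F$ fits at most one of the manifolds, and
$$\log|\mathcal F|\ge M\log|\Omega|\ge cVD\,\delta^{-d/(2\alpha-2)}.$$
Together with (21), this completes the proof. ∎
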